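# The Exact Price of Unnoticeability for Graph Injection Attack in Contextual Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Injection Attack (GIA) adds nodes to a graph, whereas Graph Modification Attack (GMA) rewires it. Existing unnoticeable attacks are tuned to particular statistics or detectors. We ask how much harm remains when an attack must escape all of them. We work in the contextual stochastic block model with finitely many classes, known parameters, degrees of order $d\to\infty$ with $d=O(\log n)$, and Gaussian features whose class means separate, however slowly. An attack is *perfectly unnoticeable* if its output has exactly the law of a clean graph of the same size. For budgets between $ne^{-o(d)}$ and $O(n)$, we determine the optimal error exponent under GIA and under edge-flipping GMA, with and without this constraint. In three of the four cases, the exponent is that of a classifier that ignores the graph. Under unnoticeable injection it is a *one-sided Chernoff–Hellinger divergence*, which is strictly larger whenever the model is sufficiently assortative. For $d=\log n$, any convergently scaled budget $O(n)$, and asymptotically unnoticeable injection, we also find the sharp threshold for classifying every original node correctly. Above the threshold, with high probability, a near-linear-time algorithm either raises a flag or labels all original nodes correctly, whatever is injected.

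## 1 Introduction

Graph Neural Networks (GNNs) can be misled by modifying a graph (Zügner et al., 2018) or by injecting nodes into it (Zou et al., 2021). Chen et al. (2022) compared the two threats. They argued that injection is at least as harmful to an undefended linearized GNN, but that it damages homophily and is therefore easy to filter. They then proposed attacks that preserve the homophily distribution, and these break the filters. Later work matches further statistics or learns the detector (Fang et al., 2022; Tao et al., 2023; Jo et al., 2025).

Each step in this line defeats one examiner and invites another. Chen et al. (2022) trace the difficulty to the lack of a proper definition of unnoticeability for graphs. Their experiments also show a trade-off between stealth and damage. Two questions remain. How much damage can injection do if *no* examiner may notice it? Is it then still as harmful as modification?

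We answer both in the contextual stochastic block model (CSBM; Deshpande et al., 2018), where the strongest definition can be stated: the attacked graph must be distributed like a graph that grew honestly. This definition is borrowed from steganography (Cachin, 1998), and related ones appear in other attack settings (Franzmeyer et al., 2024; Smirnov, 2024). The answer rests on an asymmetry. Injection can give a node more neighbors, but it cannot remove any. Hence only the neighbors that a node has *in excess* of what the rival class would have are evidence that an attacker cannot explain away.

The closest theory concerns different questions. On clean graphs, exact recovery is governed by the Chernoff–Hellinger divergence (Abbe & Sandon, 2015; Dreveton et al., 2023). Robust community detection allows arbitrary outliers or corruptions (Cai & Li, 2015; Liu & Moitra, 2022; Ding et al., 2023; Hopkins et al., 2026). It places no stealth constraint on the attacker, and the rate of Liu & Moitra (2022) accordingly has an additive term proportional to the corrupted fraction. Gosch et al. (2023) use the CSBM to decide which edge perturbations preserve semantics. Lai et al. (2024) certify smoothed classifiers against a bounded number of injected nodes and edges. To our knowledge, no earlier work determines the limits of undetectable injection.

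In the model of Sec. 2, we make four contributions.

- For large budgets, unrestricted injection and unnoticeable modification both reduce the best classifier to the exponent of the features alone (Theorem 1).
- For the same budgets, we determine, up to a factor $e^{o(d)}$, the worst-case risk of *every* classifier under perfectly unnoticeable injection (Theorem 2).
- At logarithmic degree, we find the sharp exact recovery threshold under asymptotically unnoticeable injection, for budgets from $0$ to $O(n)$ (Theorem 3).
- We give a defense whose certificate holds against arbitrary injection (Theorem 4) and, for large budgets, a perfectly unnoticeable attack with the matching exponent (Theorem 5).

## 2 Preliminaries

### 2.1 Contextual Stochastic Block Model

Fix $k\ge2$ classes, a prior $\pi$ with positive entries, a symmetric matrix $Q$ with positive entries, and a feature dimension $r$. Let $d=d_n\to\infty$ with $d=O(\log n)$. The class means $\theta_i\in\mathbb R^r$ depend on $n$ and satisfy
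$$
\theta_i/\sqrt d\to\mu_i,\qquad \|\theta_i-\theta_j\|\to\infty\quad(i\ne j).
$$
The limits $\mu_i$ may coincide, in which case the features contribute nothing to any exponent below.

In $\mathrm{CSBM}(M)$, the nodes $v\in[M]$ have independent labels $Y_v\sim\pi$. Given the labels, all features and edges are independent. The feature is $X_v\sim\mathcal N(\theta_{Y_v},I)$, and nodes of classes $i,j$ are adjacent with probability $p_{ij}=Q_{ij}d/n$. These probabilities do not depend on $M$. A graph always includes its features and never its labels. We make no homophily assumption.

### 2.2 Graph Adversarial Attack

The clean instance is $(G,Y)\sim\mathrm{CSBM}(n)$. For a budget $m=m_n$, put $N=n+m$ and assume
$$
N/n\to\rho\in[1,\infty),\qquad m/d\to c\in[0,\infty].
$$
The budget is **large** if $m\ge ne^{-o(d)}$. Any fixed fraction of $n$ is large, and a large budget has $c=\infty$.

**Graph Injection Attack (GIA).** The attacker outputs a graph $G'$ on $[N]$ and an embedding $\iota$ of $G$ as an induced subgraph of $G'$, preserving features. The injected nodes may have any edges and features.

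**Graph Modification Attack (GMA).** The attacker flips at most $m$ node pairs and keeps the features. Here $\iota$ is the identity.

**Threat Model.** The attacker may be randomized and sees $(G,Y)$. A classifier $f$ knows the model parameters, $n$ and $m$. It sees $G'$ but not $\iota$, so it does not know which nodes are new. Its loss is
$$
\mathrm{err}(f)=\#\{u\in[n]:f(G')_{\iota(u)}\ne Y_u\},
$$
and its risk is $\mathbb E\,\mathrm{err}(f)/n$. The *minimax risk* of a class of attacks is the infimum over $f$ of the supremum of the risk over that class.

**Definition 2.1 (Unnoticeability).** An attack is *perfectly unnoticeable* if $G'$ has the law of a clean graph, from $\mathrm{CSBM}(N)$ for GIA and from $\mathrm{CSBM}(n)$ for GMA. It is *asymptotically unnoticeable* if the total variation distance to that law tends to zero.

The basic example is **honest growth**: $(G',Y')\sim\mathrm{CSBM}(N)$, and $(G,Y)$ is its restriction along a uniformly random $\iota$. As here, we often specify an attack by a joint law. The attacker then samples from the conditional law given $(G,Y)$. Under a perfectly unnoticeable GIA, every statistic of $G'$, including its homophily distribution, has the same law as under honest growth.

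## 3 Power of Injection and Price of Unnoticeability

We first show that the two attacks are equally strong without constraints (Theorem 1). We then show how unnoticeability separates them (Theorems 2 and 3).

### 3.1 Power of Unrestricted Injection

A classifier that reads only features is immune to both attacks. The best such classifier has exponent
$$
J_{\rm feat}=\min_{i\ne j}\|\mu_i-\mu_j\|^2/8 .
$$

**Theorem 1.** *For a large budget, the minimax risk is $e^{-(J_{\rm feat}+o(1))d}$ for each of three classes: all GIAs, all GMAs, and perfectly unnoticeable GMAs.*

The proof is in Appendix B.2. It turns a modification into an injection, in the spirit of the plural mapping of Chen et al. (2022), but the conclusion holds against every classifier. On the scale of exponents, unnoticeability costs GMA nothing.

### 3.2 Price of Unnoticeable Injection

The *profile* of a node $v$ under a labeling $\tau$ is $(x^\tau(v),z(v))$. Here $d\,x^\tau(v)_l$ is the number of neighbors of $v$ with label $l$, and $z(v)=X_v/\sqrt d$. Let $h(x,\lambda)=x\log(x/\lambda)-x+\lambda$. For $x\in[0,\infty)^k$ and $z\in\mathbb R^r$, put
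$$
I_i^{\varrho}(x,z)=\sum_l h(x_l,\varrho\pi_lQ_{il})+\tfrac12\|z-\mu_i\|^2 .
$$
This is the large deviation rate of the profile of a class-$i$ node in a clean graph with about $\varrho n$ nodes. It is continuous and convex, with compact sublevel sets.

**Definition 3.1 (Injection Divergence).** With $x\le y$ meant coordinatewise,
$$
J(\rho,c)=\min_{i\ne j}\ \min_{\substack{z,\ x\le y\\ \|y-x\|_1\le c}}\ \max\{I_i^1(x,z),\,I_j^\rho(y,z)\}. \tag{1}
$$

The victim must be plausible for class $i$ before the attack and for class $j$ afterwards. In between, it keeps its feature and only gains neighbors. For $c=\infty$, Appendix B.1 shows that
$$
J(\rho,\infty)=\min_{i\ne j}\max_{t\in[0,1]}\Big\{\sum_{l:\,Q_{il}>\rho Q_{jl}}\!\!\pi_l\big[tQ_{il}+(1-t)\rho Q_{jl}-Q_{il}^t(\rho Q_{jl})^{1-t}\big]+\frac{t(1-t)}2\|\mu_i-\mu_j\|^2\Big\}. \tag{2}
$$
Setting $\rho=1$ and summing over *all* $l$ gives $D:=J(1,0)$, the Chernoff–Hellinger divergence of the clean model. We therefore call (2) the *one-sided* Chernoff–Hellinger divergence.

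**Theorem 2.** *Let the budget be large and $J=J(\rho,\infty)$. Let $f$ be any classifier, with risk $r_f$ under honest growth. Its worst-case risk over perfectly unnoticeable GIAs equals*
$$
e^{o(d)}\max\{r_f,\ e^{-Jd}\},
$$
*uniformly in $f$. The minimax risk of this class is $e^{-(J+o(1))d}$.*

The proof is in Appendix B.5. Thus no architecture, pruning rule or adversarial training improves on the exponent $J$, and any classifier that is accurate enough on clean graphs already attains it. The exponents for large budgets are:

| | Unrestricted | Perfectly unnoticeable |
|---|---|---|
| GMA | $J_{\rm feat}$ | $J_{\rm feat}$ |
| GIA | $J_{\rm feat}$ | $J(\rho,\infty)$ |

The next result covers small budgets too. Call $f$ *exact* under an attack if $\mathbb P(\mathrm{err}(f)=0)\to1$.

**Theorem 3.** *Let $d=\log n$, and let the budget be any sequence as in Sec. 2.2.*

*(i) If $J(\rho,c)>1$, one near-linear-time classifier is exact under every asymptotically unnoticeable GIA.*

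*(ii) If $J(\rho,c)<1$, there is one asymptotically unnoticeable GIA under which every classifier that is exact under honest growth errs with probability tending to $1$. So no classifier is exact under all such attacks.*

The proof is in Appendix B.6. The case $m=0$ recovers the known clean threshold $D=1$.

## 4 Optimal Defense and Optimal Attack

### 4.1 Message Passing with a Certificate

Write $J=J(\rho,c)$. Given $\eta\in(0,J/2)$ and a small constant $\delta=\delta(\eta)$, the defense processes $G'$ in three steps.

1. Let $\tau_0(v)$ be the class whose mean $\theta_i$ is nearest to $X_v$.
2. For $t=1,\dots,L=\lceil\log_2N\rceil+1$, set $\tau_t(v)=\arg\min_jI_j^\rho(x^{\tau_{t-1}}(v),z(v))$. Output $\tau=\tau_L$.
3. Flag the set $\Phi$ of nodes with $I^\rho_{\tau(v)}(x^\tau(v),z(v))>J-\eta$. If $\tau$ and $\tau_0$ differ at more than $\delta n/2$ nodes, flag all nodes instead.

This takes $O((N+|E(G')|)\log N)$ arithmetic operations, and the labels do not depend on $\eta$. Step 2 is the usual likelihood refinement (Abbe & Sandon, 2015; Gao et al., 2017; Dreveton et al., 2023). What is new is that the flags bound the error on *every* injected graph.

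**Theorem 4.** *Let the budget be any sequence as in Sec. 2.2, let $0<\eta<J/2$, and put $\kappa_n=ne^{-(J-3\eta)d}$. There is $\delta>0$ such that, for large $n$:*

*(i) There is a function $\xi(G,Y)\ge0$ with $\mathbb E\xi\le\kappa_n$ such that every injection $(G',\iota)$, noticeable or not, satisfies $\mathrm{err}(\tau)\le2|\Phi|+\xi$.*

*(ii) If $G'$ is a clean graph from $\mathrm{CSBM}(N)$, then $\mathbb E|\Phi|\le\kappa_n$.*

The proof is in Appendix B.3. The guarantee has the form used in testable learning (Rubinfeld & Vasilyan, 2023): clean inputs pass a test, and inputs that pass are handled correctly.

### 4.2 Perfectly Unnoticeable Injection

The attack must turn rare nodes of one class into rare nodes of another, without changing the frequency of either. It lets each victim occupy a position that an injected node would have held. An injected decoy fills the position that the victim would have held.

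**Theorem 5.** *For a large budget there is a GIA, independent of the classifier, and a labeling $Y'$ such that $(G',Y')\sim\mathrm{CSBM}(N)$ exactly and*
$$
\mathbb E\,\#\{u:Y'_{\iota(u)}\ne Y_u\}\ \ge\ ne^{-(J(\rho,\infty)+o(1))d}.
$$

The proof is in Appendix B.4. Couplings are a standard source of adversarial lower bounds (Bhagoji et al., 2019; Pydi & Jog, 2020). The difficulty here is to couple two entire graphs exactly while one is an induced subgraph of the other.

## 5 Examples and Discussions

**When injection is weaker than modification.** Taking $t=1/2$ in (2) gives $J(\rho,\infty)\ge J_{\rm feat}$. The inequality is strict exactly when every ordered pair $(i,j)$ attaining $J_{\rm feat}$ has some $l$ with $Q_{il}>\rho Q_{jl}$. This holds, for example, if $Q_{ii}>\rho Q_{ij}$ for all $i\ne j$. If instead some closest pair has $Q_{il}\le\rho Q_{jl}$ for all $l$, unnoticeability costs injection nothing.

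**Two balanced classes.** Let $\mu_1=\mu_2$ and $Q_{11}=Q_{22}$. Let the two rates $Q_{11},Q_{12}$ be $s>1$ and $1$, in either order, so the graph may be homophilous or heterophilous. Then $J_{\rm feat}=0$ and
$$
D=\tfrac12(\sqrt s-1)^2,\qquad J(1,\infty)=\tfrac12\,h\Big(\frac{s-1}{\log s},\,1\Big).
$$
The second function also governs the recovery of one planted dense subgraph (Hajek et al., 2016). At $d=\log n$, the clean threshold is $s\approx5.83$. Under unnoticeable injection with $\log n\ll m\ll n$, it moves to $s\approx8.82$.

**Attacks with limited budgets.** Suppose $d=\log n$ and $J(1,\infty)<1<D$. We have $J(1,c)=J(1,\infty)$ for all large finite $c$. By Theorem 3, $O(\log n)$ injected nodes therefore destroy exact recovery unnoticeably, while $o(\log n)$ nodes cannot.

## 6 Conclusions

In the block models considered here, unrestricted injection and modification with large budgets have the same optimal error exponent. Unnoticeability leaves that exponent unchanged for modification, while for injection it replaces it by the one-sided Chernoff–Hellinger divergence. One explicit test suffices to confine an attacker to this limit, and a perfectly unnoticeable attack reaches it.

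## A Limitations and Future Directions

**Scope.** The results are asymptotic and specific to the model of Sec. 2. They do not cover bounded degrees, graphs without features, or the boundary case $J(\rho,c)=1$. Our attacks use the true labels and choose their own victims.

**Small budgets.** For budgets that are not large, we obtain the threshold under asymptotic unnoticeability. The error exponent under perfect unnoticeability remains open there.

## B Proofs of Theorems

Write $\bar p=\max p_{ij}=O(d/n)$, and let $\varphi_i$ be the density of $\mathcal N(\theta_i,I)$. Since $d=O(\log n)$, a term $n^{-\omega(1)}$ is negligible compared with $e^{-Cd}$ for every constant $C$.

### B.1 Auxiliary Results

**Proof of (2).** Write the maximum in (1) as $\max_{t\in[0,1]}\{tI_i^1+(1-t)I_j^\rho\}$. This expression is linear in $t$, and continuous and convex in $(x,y,z)$. By the minimax theorem (Sion, 1958), we may minimize first, one coordinate at a time.

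The feature term gives $t(1-t)\|\mu_i-\mu_j\|^2/2$. For coordinate $l$, put $\lambda=\pi_lQ_{il}$ and $\lambda'=\rho\pi_lQ_{jl}$. If $\lambda\le\lambda'$, the choice $(x_l,y_l)=(\lambda,\lambda')$ costs zero. Otherwise, convexity gives a minimizer with $x_l=y_l$. That minimizer is $\lambda^t\lambda'^{\,1-t}$, with value $t\lambda+(1-t)\lambda'-\lambda^t\lambda'^{\,1-t}$. When $c=0$, the constraint $x_l=y_l$ holds in every coordinate, which gives the stated formula for $D$. ∎

**Lemma 1.** *Let $M\in\{n,N\}$ and $\varrho=\lim M/n$.*

*(a) In $\mathrm{CSBM}(M)$, for fixed $s>0$, $\ \mathbb P\big(I^\varrho_{Y_v}(x^Y(v),z(v))\ge s\big)\le e^{-(s-o(1))d}$.*

*(b) If $M'/n\to w>0$ and the integers $s_n\ge0$ satisfy $s_n/d\to x<\infty$, then $\mathbb P(\mathrm{Bin}(M',p_{il})=s_n)=e^{-(h(x,wQ_{il})+o(1))d}$.*

*(c) For fixed $z$, uniformly on the unit ball around $\sqrt d\,z$, $\ \varphi_i=e^{-(\|z-\mu_i\|^2/2+o(1))d}$.*

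*Proof.* Given $Y_v=i$, the quantity $d^{-1}\log\mathbb E\,e^{d\langle\alpha,x^Y(v)\rangle+d\langle\beta,z(v)\rangle}$ converges to
$$
\sum_l\varrho\pi_lQ_{il}(e^{\alpha_l}-1)+\langle\beta,\mu_i\rangle+\|\beta\|^2/2 .
$$
This limit is finite everywhere, and its Legendre transform is $I_i^\varrho$. The Gärtner–Ellis upper bound (Dembo & Zeitouni, 1998, Theorem 2.3.6) then bounds the probability of any closed set by $\exp(-(\inf I_i^\varrho-o(1))d)$, with the infimum taken over that set. This gives (a). Part (b) is Stirling's formula, and (c) is immediate. ∎

For a set $S$ of nodes, let $\Gamma(S)$ be the set of nodes with more than $\gamma d$ neighbors in $S$. The following sparsity argument is classical (e.g., Alon & Kahale, 1997).

**Lemma 2.** *For each $\gamma>0$ there is $\delta>0$ such that, in $\mathrm{CSBM}(M)$ with $M\in\{n,N\}$, the following hold with probability $1-n^{-\omega(1)}$:*

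- *$|\Gamma(S)|\le|S|/2$ for every $S$ with $|S|\le\delta n$;*
- *the nearest-mean rule $\tau_0$ errs on at most $\delta n/8$ nodes.*

*Proof.* Let $1\le s\le2\delta n$ and $u=s/n$. The probability that some $s$ nodes span at least $\gamma ds/8$ edges is at most
$$
(eM/s)^s\,(C_\gamma u)^{\gamma ds/8}
$$
for a constant $C_\gamma$. Choose $\delta\le1/(2e)$ so small that $C_\gamma u\le u^{1/2}$ and $eM/s\le u^{-2}$. For large $n$ the bound is then at most $u^{\gamma ds/32}$. Since $(s/n)^s$ decreases on $[1,n/e]$, this is at most $n^{-\gamma d/32}$. Summing over $s$ gives $n^{-\omega(1)}$.

Suppose that $1\le|S|\le\delta n$ and $|\Gamma(S)|>|S|/2$. Take $H\subseteq\Gamma(S)$ of size $\lfloor|S|/2\rfloor+1\le|S|$. Then $S\cup H$ spans more than $\gamma d|H|/2\ge\gamma d|S\cup H|/8$ edges, which was just excluded.

Finally, $\tau_0$ errs independently at each node with probability $o(1)$. Hoeffding's inequality gives the second claim. ∎

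**Lemma 3.** *Let $J=J(\rho,c)$ and $0<\eta<J/2$. There is $\gamma>0$ such that, for all $i\ne j$:*

*(a) If $I_i^1(x,z)\le J-\eta$ and $I_j^\rho(y,z)\le J-\eta$, then either $x_l>y_l+\gamma$ for some $l$, or $\sum_l(y_l-x_l)>c+\gamma$.*

*(b) If $I_j^\rho(y,z)\le J-2\eta$, $y'\ge0$ and $\|y'-y\|_\infty\le\gamma$, then $I_j^\rho(y',z)\le J-\eta$ and $I_i^\rho(y',z)\ge J$.*

*Proof.* If (a) failed for a sequence $\gamma\to0$, compactness would give a feasible point of (1) with value at most $J-\eta$, a contradiction.

The first claim of (b) is uniform continuity on a compact set. For the second, put $x=y'/\rho\le y'$. We have $\|y'-x\|_1\le c$, because either $\rho=1$ or $c=\infty$. Since $h(y/\rho,\lambda)=h(y,\rho\lambda)/\rho$, we get $I_j^1(x,z)\le I_j^\rho(y',z)<J$. Definition (1), applied to the ordered pair $(j,i)$, now forces $I_i^\rho(y',z)\ge J$. ∎

### B.2 Proof for Theorem 1

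The rule $\tau_0$ is unaffected by either attack. Its risk is at most $k\exp(-\min_{i\ne j}\|\theta_i-\theta_j\|^2/8)$, which gives all three upper bounds.

**An exchangeable pair.** Let $a,b$ attain $J_{\rm feat}$, and let $B$ be the unit ball around $\sqrt d(\mu_a+\mu_b)/2$. By Lemma 1(c) and the size of the budget, there is $q=e^{-(J_{\rm feat}+o(1))d}$ such that $q\le m/(nd^2)$ and $q/\mathrm{vol}(B)\le\pi_i\varphi_i$ on $B$ for $i=a,b$.

Independently for each node with $Y_u\in\{a,b\}$ and $X_u\in B$, exchange the labels $a$ and $b$ with probability $q/(\mathrm{vol}(B)\pi_{Y_u}\varphi_{Y_u}(X_u))$. Call the new labels $\tilde Y$ and the set of changed nodes $W$. Each direction of exchange has probability $q$ and a uniform feature in $B$. Obtain $\tilde G$ by resampling, according to $\tilde Y$, all pairs that meet $W$. Then $(G,Y)$ and $(\tilde G,\tilde Y)$ are exchangeable.

Let $\ell$ count the pairs that meet $W$ and are edges of $G$ or $\tilde G$. Let $Z$ be the set of nodes with a neighbor in $W$ in either graph, so $|Z|\le2\ell$. The event $\mathcal E=\{2\ell\le m\}$ is symmetric in the two graphs. Given $u\in W$,
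$$
\mathbb E\ell\le2n\bar p(1+2qn)=o(m),\qquad \mathbb P(u\in Z)\le4qn\bar p=o(1).
$$
By Markov's inequality,
$$
\mathbb E\big[|W\setminus Z|\,\mathbf 1_{\mathcal E}\big]\ge(2-o(1))qn. \tag{3}
$$

**Modification.** Output $\tilde G$ on $\mathcal E$, and $G$ otherwise. Equip the output with the labels $\tilde Y$ or $Y$, respectively. By symmetry this labeled graph has law $\mathrm{CSBM}(n)$, so the attack is perfectly unnoticeable. On $\mathcal E$, any classifier errs at each node of $W$ with respect to $Y$ or $\tilde Y$. By (3), its risk under this attack and its risk under no attack sum to at least $(2-o(1))q$.

**Injection.** A pair on which $G$ and $\tilde G$ differ has an endpoint in $Z$. Hence the two graphs agree on $[n]\setminus Z$. On $\mathcal E$, glue them along $[n]\setminus Z$, keeping two copies of $Z$. Pad with isolated nodes of feature zero to size $N$, and name the nodes uniformly at random. Off $\mathcal E$, simply pad $G$.

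On $\mathcal E$, the result $G'$ has embeddings $\iota$ of $G$ and $\tilde\iota$ of $\tilde G$ that agree outside $Z$. Moreover, $(G',\iota,Y)$ and $(G',\tilde\iota,\tilde Y)$ have the same law on $\mathcal E$. Every node of $W\setminus Z$ is misclassified in at least one of these two readings. By (3), every classifier has risk at least $(1-o(1))q$. ∎

### B.3 Proof for Theorem 4

Take $\gamma$ from Lemma 3 and $\delta$ from Lemma 2. Call a node of a clean graph *atypical* if the rate $I^\varrho_{Y_v}$ of its true profile exceeds $J-2\eta$. By Lemma 1(a), the expected number of atypical nodes is at most $ne^{-(J-2\eta-o(1))d}$.

**(i)** Let $A$ be the set of atypical nodes of $G$. Put $\xi=2|A|$ on the event of Lemma 2, and $\xi=n$ otherwise. Then $\mathbb E\xi\le\kappa_n$ for large $n$.

Assume the event of Lemma 2, fix any injection, and identify $[n]$ with its image. Let $W$ be the set of original nodes misclassified by $\tau$. If all nodes are flagged, the claim is trivial. Otherwise $\tau$ and $\tau_0$ differ at no more than $\delta n/2$ nodes, so $|W|\le\delta n$.

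We claim that $W\subseteq A\cup\Phi\cup\Gamma(W)$, where $\Gamma$ is taken in $G$. Suppose that $v\in W$ lies in none of the three sets. Let $x=x^Y(v)$ in $G$ and $y=x^\tau(v)$ in $G'$. Then
$$
I^1_{Y_v}(x,z(v))\le J-\eta,\qquad I^\rho_{\tau(v)}(y,z(v))\le J-\eta .
$$
Every neighbor of $v$ in $G$ remains a neighbor in $G'$, and at most $\gamma d$ of them are mislabeled. Hence $x_l\le y_l+\gamma$ for all $l$. Also, $d\sum_l(y_l-x_l)$ is the number of injected neighbors of $v$. So $\sum_l(y_l-x_l)\le m/d\le c+\gamma$ for large $n$. This contradicts Lemma 3(a).

Consequently $|W|\le|A|+|\Phi|+|W|/2$, which proves (i).

**(ii)** Let $(G',Y')\sim\mathrm{CSBM}(N)$. Let $A'$ be its set of atypical nodes, and let $W_t$ be the set on which $\tau_t\ne Y'$. Assume the event of Lemma 2 and $|A'|\le\delta n/16$.

Lemma 3(b) gives $W_{t+1}\subseteq A'\cup\Gamma(W_t)$. By induction, $|W_t|\le\delta n/8$ and $|W_{t+1}|\le|A'|+|W_t|/2$. Hence $|W_L|\le2|A'|+1/2$, and so $|W_L|\le2|A'|$.

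The labelings $\tau$ and $\tau_0$ differ at no more than $\delta n/4$ nodes, so Step 3 does not flag everything. By Lemma 3(b) again, $\Phi\subseteq A'\cup W_L\cup\Gamma(W_L)$. Thus $|\Phi|\le4|A'|$.

If instead $|A'|>\delta n/16$, then $|\Phi|\le N=O(|A'|)$. Altogether, $\mathbb E|\Phi|\le O(\mathbb E|A'|)+n^{-\omega(1)}\le\kappa_n$. ∎

### B.4 Proof for Theorem 5

Let $(a,b,x^*,y^*,z^*)$ attain $J=J(\rho,\infty)$ in (1). Put $x^\circ=\lfloor dx^*\rfloor\le y^\circ=\lfloor dy^*\rfloor$, and let $B$ be the unit ball around $\sqrt d\,z^*$. We build $G$, $G'$ and $\iota$ together, revealing their *coordinates* (features and pair indicators) in rounds.

**State.** Draw $Y'$ on $[N]$ independently from $\pi$, and let $Y$ be its restriction to $[n]$. The class sizes satisfy $n_l\le N_l$. Call the labels *regular* if, for all $l$,
$$
|n_l-\pi_ln|\le n^{2/3},\qquad|N_l-\pi_lN|\le n^{2/3},\qquad N_l-n_l\ge\pi_lm/2 .
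$$
This has probability $1-o(1)$. From now on we condition on the labels.

Each node of $G$ is *explored*, *pinned* or *free*. The map $\iota$ is defined on explored and pinned nodes, and it preserves labels on pinned nodes. Each node of $G'$ is in the image of $\iota$, *discarded* or *free*. Discarded nodes will be injected nodes. Let $P$ be the pinned set, and let $F_l,F'_l$ be the free nodes of class $l$ in $G$ and $G'$. Initially all nodes are free.

We play at most $T=\lfloor m/d^2\rfloor$ rounds. A round is played only if the labels are regular and at most $m/\sqrt d$ nodes of $G'$ are not free. At the start of any round we therefore have, uniformly,
$$
|F_l|=(\pi_l+o(1))n,\quad|F'_l|=(\rho\pi_l+o(1))n,\quad|P|=o(n),\quad|F'_l|-|F_l|>\|y^\circ\|_1+1. \tag{4}
$$

**Stars.** The *star* of a free node $u$ of $G$ is $(X_u,S,x)$. Here $S$ is its set of pinned neighbors and $x_l$ counts its neighbors in $F_l$. The star of a free node $v$ of $G'$ is $(X_v,S,y)$. Here $S\subseteq P$ records its neighbors in $\iota(P)$ and $y_l$ counts its neighbors in $F'_l$.

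Suppose these coordinates were sampled afresh from the model. Let $\nu$ be the resulting law of a class-$a$ star in $G$, and let $\nu'_a,\nu'_b$ be the laws of class-$a$ and class-$b$ stars in $G'$. Then $\nu'_a=\nu H$, where the kernel $H$ keeps the feature and $S$ and adds an independent $\mathrm{Bin}(|F'_l|-|F_l|,p_{al})$ to each $x_l$.

Define two measures of mass $\varepsilon$:
$$
\alpha=\varepsilon\,\mathrm{Unif}(B)\otimes\delta_{(\emptyset,x^\circ)},\qquad\beta=\varepsilon\,\mathrm{Unif}(B)\otimes\delta_{(\emptyset,y^\circ)} .
$$
A fresh star has $S=\emptyset$ with probability at least $(1-\bar p)^{|P|}=e^{-o(d)}$. Both $I_a^1(x^*,z^*)$ and $I_b^\rho(y^*,z^*)$ are at most $J$. By (4) and Lemma 1(b,c), we can fix a deterministic $\varepsilon=e^{-(J+o(1))d}\le1/2$ such that
$$
\alpha\le\nu\quad\text{and}\quad\beta\le\nu'_b
$$
in every state in which a round is played.

**One round.** Choose one of four moves. The nodes $u$ and $v$ are the lowest-numbered free nodes of the stated classes.

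| Move | Probability | Node $u$ of $G$ | Node $v$ of $G'$ |
|---|---|---|---|
| flip | $\varepsilon/2$ | class $a$, star $(X,\emptyset,x^\circ)$ with $X\sim\mathrm{Unif}(B)$ | class $b$, star $(X,\emptyset,y^\circ)$ |
| copy | $(1-\varepsilon)/2$ | class $a$, star $s\sim(\nu-\alpha)/(1-\varepsilon)$ | class $a$, star from $H(s,\cdot)$ |
| decoy $a$ | $\varepsilon/2$ | none | class $a$, star from $\alpha H/\varepsilon$ |
| decoy $b$ | $(1-\varepsilon)/2$ | none | class $b$, star from $(\nu'_b-\beta)/(1-\varepsilon)$ |

Given the counts, choose the sets of free neighbors uniformly.

After a flip or a copy, mark $u$ explored and set $\iota(u)=v$. Pin the free neighbors of $u$, and map them injectively to free neighbors of $v$ of the same classes. This is possible because $x\le y$. Discard the other free neighbors of $v$. After a decoy move, discard $v$ only.

A copy lowers $|F'_l|-|F_l|$ by a binomial variable that cannot exceed it. The other moves lower it by at most $\|y^\circ\|_1+1$. By (4), $|F_l|\le|F'_l|$ holds at all times.

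**Completion.** After the last round, extend $\iota$ by class-preserving injections $F_l\to F'_l$. The unrevealed coordinates of $G$ are those that involve only unexplored nodes. Sample them from the model and copy them to $G'$ along $\iota$. Their images are unrevealed, because no image of an unexplored node was ever chosen as $v$. They also have the correct law, because $\iota$ preserves the labels of unexplored nodes. Finally, sample all remaining coordinates of $G'$ from the model.

**The map $\iota$ is an embedding.** Features agree by construction, and so do pairs of unexplored nodes. Consider a node $u$ explored in some round, and a node $w\ne u$ not explored before that round. There are three cases.

- If $w$ was already pinned, the two pair indicators agree, since the two stars share $S$.
- If $w$ was a free neighbor of $u$, it was mapped to a neighbor of $\iota(u)$.
- Otherwise $w$ stayed free. Its image was chosen later among the free nodes of $G'$, and none of these is adjacent to $\iota(u)$.

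**Both laws are exact.** Condition on the entire past of both graphs. On the side of $G$, the round reveals nothing with probability $1/2$. Otherwise it reveals a class-$a$ star, with sub-probability law
$$
\tfrac12\alpha+\tfrac12(\nu-\alpha)=\tfrac12\nu .
$$
On the side of $G'$, it reveals a class-$a$ star or a class-$b$ star, with sub-probability laws
$$
\tfrac12(\nu-\alpha)H+\tfrac12\alpha H=\tfrac12\nu'_a,\qquad\tfrac12\beta+\tfrac12(\nu'_b-\beta)=\tfrac12\nu'_b .
$$
So on each side, a fair coin selects a block of unrevealed coordinates, possibly empty, and that block receives a fresh sample from the model.

Fix a bounded function $\psi$ of one of the two graphs. Its expectation, with the revealed coordinates fixed and the others sampled afresh, is therefore a martingale over the rounds. The completion samples the remaining coordinates afresh on each side. Hence $(G,Y)\sim\mathrm{CSBM}(n)$ and $(G',Y')\sim\mathrm{CSBM}(N)$ exactly.

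**Counting flips.** By the laws just computed, a round removes at most $1+N\bar p=O(d)$ free nodes of $G'$ in expectation. The expected total is $O(m/d)$. By Markov's inequality, all $T$ rounds are played with probability $1-o(1)$.

Each round played is a flip with conditional probability $\varepsilon/2$, and each flip gives a new node with $Y_u=a\ne b=Y'_{\iota(u)}$. The expected number of such nodes is therefore
$$
(1-o(1))\,T\varepsilon/2=ne^{-(J+o(1))d}.\qquad\blacksquare
$$

### B.5 Proof for Theorem 2

Under honest growth, $\iota$ is uniform and independent of $(G',Y')$. Hence $f$ makes $Nr_f$ errors in expectation on a sample of $\mathrm{CSBM}(N)$. Let $R_f$ be its worst-case risk. Honest growth is perfectly unnoticeable, so $R_f\ge r_f$.

**Lower bound.** Use the attack of Theorem 5, and let $K$ count the original nodes whose two labels differ. At each such node, $f$ disagrees with $Y$ or with $Y'$. Thus
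$$
\mathbb EK\le nR_f+Nr_f\le(n+N)R_f ,
$$
which gives $R_f\ge e^{-(J+o(1))d}$.

**Upper bound.** The bound is trivial if $J=0$, so let $0<\eta<J/2$. Under a perfectly unnoticeable attack, $|\Phi|$ has its clean law. Theorem 4 then gives $R_\tau\le3\kappa_n/n$.

For general $f$,
$$
\mathrm{err}(f)\le\mathrm{err}(\tau)+\#\{v:f(G')_v\ne\tau(v)\}.
$$
The expectation of the last term depends only on the law of $G'$, so it is at most $N(r_f+r_\tau)$. Therefore $R_f=O(r_f+e^{-(J-3\eta)d})$. Letting $\eta\to0$ proves the first claim. Taking $f=\tau$ gives the minimax risk. ∎

### B.6 Proof for Theorem 3

Write $J=J(\rho,c)$.

**(i)** Choose $\eta>0$ with $J-3\eta>1$, so that $\kappa_n\to0$. By Theorem 4(ii), $\Phi$ is empty with high probability on a clean graph. The same then holds under any asymptotically unnoticeable attack. Also, $\xi<1$ with high probability. Theorem 4(i) gives $\mathrm{err}(\tau)=0$ with high probability.

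**(ii)** Let $(a,b,x^*,y^*,z^*)$ attain (1), and let $B$ be the unit ball around $\sqrt d\,z^*$. Put
$$
x^\circ=\lfloor dx^*\rfloor,\qquad y^\circ=x^\circ+\big\lfloor\min\{d,\ m/\|y^*-x^*\|_1\}\,(y^*-x^*)\big\rfloor,
$$
with $y^\circ=x^\circ$ if $y^*=x^*$. Then $x^\circ/d\to x^*$ and $y^\circ/d\to y^*$, and $m_0:=\|y^\circ-x^\circ\|_1\le m$. Let $w=y^\circ-x^\circ+e_b-e_a$, whose entries sum to $m_0$.

*Labels.* Draw $\hat Y$ on $[n]$ independently from $\pi$, with class sizes $n_l$. Independently, draw a multinomial vector $(m_l)$ with $m-m_0$ trials and probabilities $\pi$. Put $N_l=n_l+m_l+w_l$.

With high probability, every $n_l$ is within $n^{2/3}$ of $\pi_ln$ and every $N_l$ is within $n^{2/3}$ of $\pi_lN$. We work on this event. Let $\hat Y'$ be a uniform labeling of $[N]$ with class sizes $N_l$. The ratio of the law of $(N_l)$ to the multinomial law with $N$ trials is
$$
\frac{(N-m_0)!}{N!}\prod_l\frac{N_l!}{(N_l-w_l)!}\,\pi_l^{-w_l}=\big(1+O(n^{-1/3})\big)^{O(\log n)}=1+o(1).
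$$
So $\hat Y'$ is within $o(1)$ of independent labels in total variation.

*Planting one victim.* Choose a uniform class-$a$ node $u\in[n]$ and a uniform class-$b$ node $v\in[N]$. Give them a common feature, uniform in $B$. Give them uniformly random neighborhoods with class counts $x^\circ$ and $y^\circ$, respectively.

In each class $l$, the node $v$ has at least as many neighbors as $u$, and exactly $m_l$ more non-neighbors. So we can extend $\iota(u)=v$ to an injection that preserves all other labels, as well as adjacency to $u$. Complete both graphs as in Appendix B.4. This gives an embedding of $\hat G$ in $\hat G'$.

*The planting is invisible.* Given the labels, the density of $\hat G$ with respect to the clean law is $\Lambda=n_a^{-1}\sum_{u:\hat Y_u=a}g_u$, where
$$
g_u=\frac{\mathbf 1\{X_u\in B,\ u\text{ has class counts }x^\circ\}}{\mathrm{vol}(B)\,\varphi_a(X_u)\,\mathbb P(u\text{ has class counts }x^\circ)} .
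$$
Under the clean law $\mathbb Eg_u=1$, and Lemma 1(b,c) gives $g_u\le n^{J+o(1)}$.

For $u\ne u'$ of class $a$, condition on the indicator $e$ of the pair $\{u,u'\}$. Then $g_u$ and $g_{u'}$ are independent, with a common mean $\bar g(e)$. Write $p=p_{aa}$. By symmetry $p\,\bar g(1)=x_a^\circ/(n_a-1)$, so $\bar g(1)=O(1)$. Also $\bar g(0)\le1/(1-p)$. It follows that $\mathbb E\,g_ug_{u'}\le1+O(p)$, and hence
$$
\operatorname{Var}\Lambda\le n^{J-1+o(1)}+O(p)\to0 .
$$
Thus $(\hat G,\hat Y)$ is within $o(1)$ of $\mathrm{CSBM}(n)$ in total variation. The same computation with $(b,y^\circ)$ shows that $(\hat G',\hat Y')$ is within $o(1)$ of $\mathrm{CSBM}(N)$.

*The attack.* Couple the clean $(G,Y)$ with $(\hat G,\hat Y)$ so that they agree with high probability. When they agree, output $(\hat G',\iota)$. Otherwise add $m$ isolated nodes. This attack is asymptotically unnoticeable.

Let $f$ be exact under honest growth. A uniform $n$-subset of $[N]$ contains any given node with probability $n/N$. So on $\mathrm{CSBM}(N)$, the probability that $f$ makes any error is at most $N/n$ times its failure probability under honest growth, which tends to zero. Under the attack, $f$ therefore outputs $\hat Y'$ with high probability. It then assigns class $b$ to the node $u$, whose true class is $a$. ∎
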